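\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hI}{\widehat I}
\newcommand{\hX}{\widehat X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}

\begin{document}
\title{Entropy-Constrained Scalar Quantization of Finite Sources: Strong NP-Hardness and Approximation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a source with $n$ real values and a budget $R$, an optimal entropy-constrained scalar quantizer is a deterministic map of least distortion whose output entropy is at most $R$. Lagrangian design methods use contiguous cells and find optimal quantizers on the lower convex hull of the distortion-rate function. Elsewhere, contiguity can cost an unbounded factor. We study the problem over all quantizers and for all budgets. Under squared error it is strongly NP-hard, and it has no fully polynomial approximation scheme unless P${}={}$NP. On the other hand, for every distortion measure of Monge type, $n^{O(1/\eps)}$ real operations suffice to come within a factor $1+\eps$ of the optimum without exceeding $R$. For squared error and histograms of $N$ samples, the bit complexity is $(1/\eps)^{O(1/\eps)}$ times a fixed polynomial in $N$ and the input length.
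\end{abstract}

\section{Introduction}
Consider a source with symbols $[n]=\{1,\dots,n\}$, $n\ge2$, in which symbol $i$ has probability $p_i>0$ and real value $x_i$, with $x_1\le\dots\le x_n$. A \textit{quantizer} is a map $Q:[n]\to[x_1,x_n]$, and its \textit{cells} are the nonempty sets $Q^{-1}(y)$. It is \textit{contiguous} if every cell consists of consecutive symbols. We write $H(Q)$ for the Shannon entropy of the cell probabilities and
$D(Q)=\sum_ip_i\,d(x_i,Q(i))$
for the distortion under a measure $d$. Entropy-constrained scalar quantization is the problem
\begin{equation}\label{eq:problem}
\min_Q D(Q)\quad\text{subject to}\quad H(Q)\le R.
\end{equation}

We call $d$ a \textit{Monge distortion} if it is continuous and nonnegative on $[x_1,x_n]^2$, vanishes exactly on the diagonal, and satisfies
\begin{equation}\label{eq:monge}
d(x,y)+d(x',y')\le d(x,y')+d(x',y)
\end{equation}
for $x\le x'$ and $y\le y'$. Examples are $|x-y|^r$ with $r\ge1$ and, when $0<x_1\le x_n<1$, the binary relative entropy. Inequality (\ref{eq:monge}) implies that $d(x,y)$ does not decrease as $y$ moves away from $x$, so the sublevel sets of $d(x,\cdot)$ are closed intervals. The source is a \textit{histogram of $N$ samples} if all the numbers $x_i$ and $Np_i$ are integers.

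A \textit{real operation} is an arithmetic operation, a comparison, a logarithm, or the evaluation of $d$, of an endpoint of one of its sublevel intervals, or of
\[
\Delta_{ii'}=\min_y\,\big[p_id(x_i,y)+p_{i'}d(x_{i'},y)\big].
\]

\subsection{Our Results}
Section \ref{sec:dp} develops a dynamic program that can produce noncontiguous cells and that makes no error in the entropy. From it, Section \ref{sec:schemes} obtains two approximation schemes for (\ref{eq:problem}). Both return a quantizer with entropy at most $R$ and distortion at most $1+\eps$ times the optimum over \textit{all} quantizers. The first applies to every Monge distortion and uses $n^{O(1/\eps)}$ real operations (Theorem \ref{th:ptas}). The second is for squared error. On histograms of $N$ samples its bit complexity is $(1/\eps)^{O(1/\eps)}$ times a fixed polynomial in $N$ and the input length (Theorem \ref{th:eptas}).

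Section \ref{sec:hard} proves that, for squared error, (\ref{eq:problem}) is NP-hard to approximate within $1+1/N$, even on histograms written in unary (Theorem \ref{th:hard}). Thus the problem on histograms has an efficient polynomial-time approximation scheme but, unless P${}={}$NP, no fully polynomial one. The first scheme and the hardness also apply to the information lost in quantizing a binary-input channel with positive transition probabilities (Corollary \ref{cor:channel}).

\section{Motivations and Related Work}
Our starting point is the paper of Bruno and Vaccaro \cite{BV}. They impose a hard entropy budget on a contiguous aggregation, maximize the information it retains about the source, and give an exponential exact algorithm and two greedy approximations. The same criterion without contiguity appears in \cite{ECK}. Scalar quantizer design is one of the motivations of \cite{BV}, which points out that the method of Muresan and Effros \cite{ME} starts from a hard budget but solves a Lagrangian relaxation. This raises the question of how difficult the original design problem is, and of whether contiguity may be assumed in it. Our fidelity criteria differ from that of \cite{BV}, and we do not address the conjecture made there.

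When the budget is on the number of cells, an optimal scalar quantizer is contiguous and can be found in polynomial time \cite{Wu}. For an entropy budget, the usual approach minimizes $D+\lambda H$, either by local descent \cite{CLG} or exactly by a shortest path computation \cite{ME}. This solves (\ref{eq:problem}) at the vertices of the lower convex hull of the achievable pairs $(H,D)$. The rest of the hull can be reached by time sharing, but (\ref{eq:problem}) asks for a single map. Gy\"orgy and Linder \cite{GL} showed that, under squared error, interval cells suffice for nonatomic sources but not for discrete ones.

Recent algorithms with optimality guarantees are also Lagrangian. This is so for the binary case \cite{NN} of the deterministic information bottleneck \cite{SS}. It is also so for unbiased stochastic quantization \cite{BBMV}, where it is noted that a given budget may correspond to no multiplier. The information bottleneck with randomized encoders was recently shown to be NP-hard \cite{BV2}. For problem (\ref{eq:problem}) itself we know of no earlier hardness result, and of no polynomial algorithm with a bounded approximation ratio.

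Several of our tools are known. The use of code lengths to linearize the entropy comes from \cite{CLG}. Setting aside a few expensive elements and then comparing adjacent Lagrangian solutions follows Ravi and Goemans \cite{RG}. The sets (\ref{eq:B}) are of the kind used in \cite{GJQ} to partition interval graphs into cliques. Recursion over the Voronoi structure of an unknown solution is used for facility location in \cite{MP}, and the link between set covers and minimum entropy is studied in \cite{HK}. The main new steps are a small set of code lengths that costs no entropy (Lemma \ref{lem:labels}), a decomposition of noncontiguous quantizers (Lemma \ref{lem:split}), and the encoding of a set system in one dimension (Section \ref{sec:hard}).

\section{A Dynamic Programming Algorithm}\label{sec:dp}
The obvious approach to (\ref{eq:problem}) is to search among contiguous quantizers. That is a constrained shortest path problem, which has a fully polynomial approximation scheme \cite{Hassin}. The following example, in the spirit of \cite{GL}, shows that this approach has no bounded ratio. Take squared error, $x=(-1,0,1)$ and $p=(3/4-\eta,\,1/4,\,\eta)$ with $0<\eta<1/4$, and let $R$ be the entropy of $(3/4,1/4)$. The cells $\{1,3\},\{2\}$ meet the budget with distortion at most $4\eta$. A contiguous quantizer that meets the budget must put symbols $1$ and $2$ together, so its distortion is at least $1/8$.

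We therefore need a richer recursion. From now on entropies are in nats. Fix points $y_1<\dots<y_m$ of $[x_1,x_n]$ that include all the $x_i$, and refer to them by their indices. Intervals such as $(a,b)$ are intervals of indices. An \textit{assignment} is a map $\sigma:[n]\to[m]$, viewed as a quantizer. The \textit{cost} of sending $i$ to $j$ is $\gamma_{ij}=p_id(x_i,y_j)$.

The algorithm has three parameters: a real $\tau>0$, an integer $k\ge1$ and a set $C\subseteq[n]$. Define the nonempty intervals
\[
I_i=\{j:\gamma_{ij}\le\tau\}\ \subseteq\ J_i=\{j:\gamma_{ij}\le k\tau\}.
\]
Put $C_j=\{i\in C:j\in J_i\}$, $C_0=C_{m+1}=\emptyset$ and $K=\max_j|C_j|$. An assignment $\sigma$ is \textit{admissible} if $D(\sigma)\le k\tau$ and $\sigma(i)\in I_i$ for all $i\notin C$. To \textit{modify a set within $A$} means to add or delete at most $k$ elements of $A$ in total.

\textit{Labels.} For $j\in[m]$, let $M_j$ consist of the positive numbers
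\begin{equation}\label{eq:M}
p(B)+\frac{s}{4n}\,p_u+p_v .
\end{equation}
Here $p(B)=\sum_{i\in B}p_i$, $s$ is an integer with $|s|\le4n^2$, $u,v\in\{0,\dots,n\}$ with $p_0=0$, and $B$ is obtained by modifying within $C_j$ one of the sets
\begin{equation}\label{eq:B}
\{i: j\in I_i\subseteq(a,b)\},\qquad 0\le a<j<b\le m+1 .
\end{equation}
A \textit{labelled point} is a pair $\ba=(a,\mu_a)$ with $\mu_a\in M_a$. The label is a guess for the probability of the cell at $a$. We also allow the sentinels $0$ and $m+1$, which have no label and receive no symbols.

\textit{Subproblems.} For $0\le a<b\le m+1$ and $0\le t\le n$, let $X(a,b,t)$ be the set of symbols $i$ such that $I_i$ meets $(a,b)$ and
\begin{equation}\label{eq:X}
a\notin I_i\ \text{ if } i\le t,\qquad b\notin I_i\ \text{ if } i>t .
\end{equation}
Let $\cX(a,b)$ be the family of sets obtained by modifying some $X(a,b,t)$ within $C_a\cup C_b$.

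\textit{Recurrence.} The \textit{rounded cost} of sending $i$ to $j$ is $\lceil n\gamma_{ij}/\tau\rceil$. Let $A$ be a set of at most three labelled points, let $X\subseteq[n]$, and let $s$ be an integer with $0\le s\le n(k+3)$. Define $U[A,X,s]$ as the minimum of $\sum_{i\in X}p_i\ln(1/\mu_{\rho(i)})$ over the maps $\rho$ from $X$ to $A$ of total rounded cost $s$, or as $+\infty$ if there is no such map. It is computed as in the knapsack problem, by adding one symbol at a time. For $X\in\cX(a,b)$, define $DP[\ba,\bb,X,s]$ as the smallest of $U[\{\ba,\bb\},X,s]$ and all the numbers
\begin{align}
&\mu_c+DP[\ba,\bc,X_1,s_1]+DP[\bc,\bb,X_2,s_2]\nonumber\\
&\qquad+U[\{\ba,\bc,\bb\},X\setminus(X_1\cup X_2),s_3].\label{eq:DP}
\end{align}
In (\ref{eq:DP}), $\bc$ is a labelled point with $a<c<b$, the sets $X_1\in\cX(a,c)$ and $X_2\in\cX(c,b)$ are disjoint subsets of $X$, and $s_1+s_2+s_3=s$. For each $s$ with $DP[0,m+1,[n],s]$ finite, the algorithm outputs the assignment found by backtracking.

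Each $M_j$ and each $\cX(a,b)$ has at most $(nm)^{O(1)}(2K+1)^k$ members. Hence the algorithm uses
\begin{equation}\label{eq:time}
(nmk)^{O(1)}(K+1)^{O(k)}
\end{equation}
real operations.

For the analysis, consider positive numbers $(\mu_j)_{j\in S}$ and an assignment $\rho$ with values in $S$. Put
\[
F(\rho,\mu)=\sum_ip_i\ln\frac1{\mu_{\rho(i)}}+\sum_{j\in S}\mu_j-1 .
\]
With $\psi(z,\nu)=z\ln(z/\nu)-z+\nu$, we have
\begin{equation}\label{eq:F}
F(\rho,\mu)=H(\rho)+\sum_{j\in S}\psi\big(p(\rho^{-1}(j)),\mu_j\big).
\end{equation}
The inequalities $1-1/w\le\ln w\le w-1$ give
\[
0\le\psi(z,\nu)\le(z-\nu)^2/\nu .
\]
In particular $H(\rho)\le F(\rho,\mu)$.

In the next three lemmas, $\sigma$ is a fixed admissible assignment, $S$ is its image, and $E=\{i:\sigma(i)\notin I_i\}$. Then $E\subseteq C$, $|E|\le k$, and $\sigma(i)\in J_i$ for all $i$. Set
\[
\hI_i=I_i\ \ (i\notin E),\qquad \hI_i=\{\sigma(i)\}\ \ (i\in E).
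\]
An assignment $\rho$ is \textit{compatible} if $\rho(i)\in\hI_i\cap S$ for all $i$.

A cell probability can take exponentially many values, and by (\ref{eq:F}) every inexact label is penalized. The first lemma shows that moving a single symbol pays for all these penalties.

\begin{lemma}\label{lem:labels}
There are labels $\mu_j\in M_j$, $j\in S$, and a compatible $\sigma_1$ such that $F(\sigma_1,\mu)\le H(\sigma)$ and $D(\sigma_1)\le D(\sigma)+\tau$.
\end{lemma}
\begin{proof}
Let $A_j=\sigma^{-1}(j)$ and $q_j=p(A_j)$. Order $S$ by increasing $q_j$, with ties broken arbitrarily, and call later points \textit{heavier}. A symbol $i\notin E$ is \textit{unstable} if $I_i\cap S$ contains a point heavier than $\sigma(i)$. Let $\delta$ be the maximum of $p_i^2/q_{\sigma(i)}$ over the unstable symbols, or $0$ if there are none.

Fix $j\in S$. Let $a$ and $b$ be the nearest heavier points to its left and right, using a sentinel where there is none. The set (\ref{eq:B}) then consists of the symbols $i$ for which $j$ is the heaviest point of $I_i\cap S$. Delete its elements in $E$, add those of $A_j\cap E$, and call the result $B_j$. This is a modification within $C_j$.

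Every symbol $i$ in the symmetric difference $A_j\triangle B_j$ is unstable and has $q_{\sigma(i)}\le q_j$. Indeed, $i\notin E$, and either $\sigma(i)=j$ is not the heaviest point of $I_i\cap S$, or $j$ is the heaviest one and $\sigma(i)\ne j$.

If $A_j=B_j$, put $\nu_j=q_j$. Otherwise let $u$ be a most probable symbol of $A_j\triangle B_j$. Since $|q_j-p(B_j)|\le np_u$, some number $\nu_j=p(B_j)+sp_u/(4n)$ with $|s|\le4n^2$ lies in $[q_j,\,q_j+p_u/(4n)]$. In both cases
\begin{equation}\label{eq:nu}
\nu_j\ge q_j,\qquad \frac{(\nu_j-q_j)^2}{q_j}\le\frac{\delta}{16n^2}.
\end{equation}

If $\delta=0$, take $\sigma_1=\sigma$ and $\mu=\nu$. Otherwise let the unstable symbol $v$ attain $\delta$, let $\alpha=\sigma(v)$, and let $\beta\in I_v\cap S$ be heavier than $\alpha$. Obtain $\sigma_1$ by moving $v$ to $\beta$, which adds at most $\tau$ to the distortion. Put $\mu_\beta=\nu_\beta+p_v$ and $\mu_j=\nu_j$ for $j\ne\beta$. All these labels have the form (\ref{eq:M}). With $f(z)=-z\ln z$, direct substitution gives
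\begin{align*}
F(\sigma_1,\mu)&-H(\sigma)\\
={}&\big[f(q_\beta+p_v)-f(q_\beta)-p_vf'(q_\alpha)\big]+p_v\ln\frac{\nu_\alpha}{q_\alpha}\\
&+\psi(q_\beta+p_v,\nu_\beta+p_v)+\sum_{j\ne\beta}\psi(q_j,\nu_j).
\end{align*}
As $f''(z)=-1/z$ and $p_v\le q_\alpha\le q_\beta$, the bracket is at most
\[
f(q_\alpha+p_v)-f(q_\alpha)-p_vf'(q_\alpha)\le-\frac{p_v^2}{4q_\alpha}=-\frac\delta4 .
\]
By (\ref{eq:nu}), the next term is at most $p_v(\nu_\alpha-q_\alpha)/q_\alpha\le\delta/(4n)$, and the $\psi$ terms sum to at most $\delta/(16n)$. Since $n\ge2$, the total is negative.
\end{proof}

A \textit{preference system} gives each symbol a strict linear order on $S$, subject to one rule: if $j<j'$ and $i$ prefers $j'$ to $j$, then every $i'>i$ also prefers $j'$ to $j$. It \textit{induces} the compatible assignment that sends each $i$ to its favorite point of $\hI_i\cap S$.

\begin{lemma}\label{lem:pref}
Some preference system induces an assignment $\sigma_2$ with $F(\sigma_2,\mu)\le F(\sigma_1,\mu)$ and $D(\sigma_2)\le D(\sigma_1)+\tau$.
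\end{lemma}
\begin{proof}
Write $\ell_j=\ln(1/\mu_j)$ and $F(\rho)=F(\rho,\mu)$, and let $\eta>0$. Subtracting a small positive multiple of $ij$ from $d(x_i,y_j)$ makes the Monge inequalities strict. After a further generic perturbation, we obtain a Monge matrix $(d'_{ij})$ within $\eta$ of $(d(x_i,y_j))$ with two properties. The entries of each row are distinct, and no $\lambda$ produces a tie among the numbers $d'_{ij}+\lambda\ell_j$, $j\in S$, in two different rows $i$. Let $D'$ denote distortion with respect to $d'$.

For $\lambda=0$ and for all but finitely many $\lambda>0$, ranking $S$ by increasing $d'_{ij}+\lambda\ell_j$ gives strict orders. By the Monge inequalities they form a preference system. The induced assignment $\rho_\lambda$ minimizes $D'+\lambda F$ among compatible assignments, and for large $\lambda$ it minimizes $F$.

If $F(\rho_0)\le F(\sigma_1)$, take $\sigma_2=\rho_0$. Otherwise there are $\lambda<\lambda'$, separated by a single tie value, such that
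\[
F(\rho_\lambda)>F(\sigma_1)\ge F(\rho_{\lambda'}).
\]
Optimality of $\rho_\lambda$ gives $D'(\rho_\lambda)\le D'(\sigma_1)$. The assignment $\sigma_2=\rho_{\lambda'}$ differs from $\rho_\lambda$ on one symbol. That symbol is not in $E$, so its new cost is at most $\tau$.

In both cases $D(\sigma_2)\le D(\sigma_1)+\tau+2\eta$. There are finitely many assignments, so the claim follows for small enough $\eta$.
\end{proof}

The cells of $\sigma_2$ may still interleave, since the intervals $I_i$ can have very different lengths. We show that they can nevertheless be separated recursively. Define $\hX(a,b,t)$ in the same way as $X(a,b,t)$, using the intervals $\hI_i$. For $a<b$ in $S\cup\{0,m+1\}$, call the triple $(a,b,t)$ \textit{good} if
\[
\sigma_2^{-1}\big((a,b)\big)\subseteq\hX(a,b,t)\subseteq\sigma_2^{-1}\big([a,b]\big).
\]

\begin{lemma}\label{lem:split}
Let $(a,b,t)$ be good, and suppose that $S$ meets $(a,b)$. There are $c\in S\cap(a,b)$ and $t'$ such that $(a,c,t')$ and $(c,b,t')$ are good, and $\hX(a,c,t')$ and $\hX(c,b,t')$ are disjoint subsets of $\hX(a,b,t)$.
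\end{lemma}
\begin{proof}
Among the symbols $i$ for which $\hI_i$ meets $(a,b)$, call $i$ \textit{left} if $\hI_i$ contains $a$ but not $b$, and \textit{right} if it contains $b$ but not $a$. Such symbols are not in $E$, because their intervals have at least two points. If $i$ is left and $i'$ is right, then
\[
d(x_i,y_a)<d(x_i,y_b),\qquad d(x_{i'},y_b)<d(x_{i'},y_a),
\]
and (\ref{eq:monge}) forces $i<i'$. The set $\hX(a,b,s)$ consists of the symbols with $\hI_i\subseteq(a,b)$, the left symbols $i>s$, and the right symbols $i\le s$. Hence it never contains both a left and a right symbol.

Choose $t'$ so that $X=\hX(a,b,t')$ is minimal, subject to $(a,b,t')$ being good and $X\subseteq\hX(a,b,t)$. We now select a symbol $u$, possibly changing $t'$ without changing $X$.
\begin{itemize}
\item If $X$ contains right symbols, let $u$ be the largest one and reset $t'=u$. Since $\hX(a,b,u-1)=X\setminus\{u\}$, minimality gives $\sigma_2(u)\in(a,b)$. So $u$ prefers a point of $S\cap(a,b)$ to $b$.
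\item If $X$ contains left symbols, let $u$ be the smallest one and reset $t'=u-1$. Since $\hX(a,b,u)=X\setminus\{u\}$, again $\sigma_2(u)\in(a,b)$. So $u$ prefers a point of $S\cap(a,b)$ to $a$.
\item Otherwise take any $u\in\{t',t'+1\}\cap[n]$.
\end{itemize}
Let $c$ be the favorite of $u$ in $S\cap(a,b)$. A symbol of $X$ sent to $a$ is left, and one sent to $b$ is right. Thus, in all three cases, $u$ prefers $c$ to every other point of $\sigma_2(X)$. Since $t'\le u\le t'+1$, the rule for preference systems shows that every $i\in X$ with $c\in\hI_i$ satisfies
\begin{equation}\label{eq:side}
\sigma_2(i)\le c\ \text{ if } i\le t',\qquad\sigma_2(i)\ge c\ \text{ if } i>t'.
\end{equation}

Let $X_1=\hX(a,c,t')$ and $X_2=\hX(c,b,t')$. An interval that meets $(a,c)$ and avoids $c$ also avoids $b$, so $X_1\subseteq X$. Likewise $X_2\subseteq X$. A symbol $i$ in both sets would have $c\in\hI_i$, and (\ref{eq:X}) would give both $i\le t'$ and $i>t'$. So the sets are disjoint.

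Suppose that $\sigma_2(i)\in(a,c)$. Then $i\in X$, so $a\notin\hI_i$ if $i\le t'$. By (\ref{eq:side}), $c\notin\hI_i$ if $i>t'$. Hence $i\in X_1$. Conversely, let $i\in X_1$. Then $\sigma_2(i)\ge a$, because $i\in X$. If $\sigma_2(i)>c$, then $c\in\hI_i$, so $i\le t'$, contrary to (\ref{eq:side}). Thus $(a,c,t')$ is good. The argument for $(c,b,t')$ is symmetric.
\end{proof}

\begin{theorem}\label{th:dp}
Let $d$ be a Monge distortion. For every admissible $\sigma$, the dynamic program outputs an assignment $\rho$ with
\[
H(\rho)\le H(\sigma),\qquad D(\rho)\le D(\sigma)+3\tau .
\]
\end{theorem}
\begin{proof}
We first check that $\hX(a,b,t)\in\cX(a,b)$. This set agrees with $X(a,b,t)$ outside $E$. If $i\in E$ and $a,b\notin J_i$, then $J_i$ is either contained in $(a,b)$ or disjoint from it. As $J_i$ contains both $I_i$ and $\hI_i$, the two sets agree on $i$ as well. They therefore differ only on $E\cap(C_a\cup C_b)$.

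Give the points of $S$ the labels of Lemma \ref{lem:labels}. Let $(a,b,t)$ be good, let $X=\hX(a,b,t)$, and let $s$ be the rounded cost of $\sigma_2$ on $X$. By Lemmas \ref{lem:labels} and \ref{lem:pref}, $D(\sigma_2)\le(k+2)\tau$, so $s\le n(k+3)$. We claim that
\[
DP[\ba,\bb,X,s]\le\sum_{i\in X}p_i\ln\frac1{\mu_{\sigma_2(i)}}+\sum_{j\in S\cap(a,b)}\mu_j .
\]
If $S$ avoids $(a,b)$, the option $U[\{\ba,\bb\},X,s]$ gives this bound. Otherwise it follows from Lemma \ref{lem:split} and (\ref{eq:DP}) by induction on $b-a$, because $\sigma_2$ sends $X\setminus(X_1\cup X_2)$ into $\{a,c,b\}$.

Apply the claim to the good triple $(0,m+1,0)$, for which $X=[n]$. Backtracking from this entry assigns every symbol once and introduces every point at most once. It yields an assignment $\rho$ and labels $\mu'$ for which the entry equals $F(\rho,\mu')+1$. Therefore
\[
H(\rho)\le F(\rho,\mu')\le F(\sigma_2,\mu)\le H(\sigma).
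\]
Finally, $D(\rho)\le s\tau/n\le D(\sigma_2)+\tau\le D(\sigma)+3\tau$.
\end{proof}

\section{Efficient Approximation Schemes}\label{sec:schemes}
A list of quantizers is \textit{$\eps$-complete} if, for every quantizer $P$, it contains some $Q$ with $H(Q)\le H(P)$ and $D(Q)\le(1+\eps)D(P)$. This is a one-exact approximate Pareto set in the sense of \cite{HBRTV}. For any $R\ge0$, the best member of the list with entropy at most $R$ solves (\ref{eq:problem}) within a factor $1+\eps$. Throughout, $0<\eps\le1/2$.

To build such a list we must choose the points $y_j$ and the parameters of the dynamic program. Let $g\ge1$ be an integer, and let $\cD$ be the set of positive numbers $2^h\Delta_{ii'}$, where $h$ is an integer with $0\le h\le\lceil\log_2n\rceil$. For $\Delta\in\cD$, put $\theta=\Delta/g$, and let $l_i(s)$ be the least $y\in[x_1,x_n]$ with $p_id(x_i,y)\le s\theta/n$. The \textit{grid} of $\Delta$ consists of the $x_i$ and of one arbitrary point
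\[
y_{i,s}\in[l_i(s+1),l_i(s)]
\]
for each $i\in[n]$ and each integer $0\le s\le ng$. It has $O(n^2g)$ points. Algorithm \ref{alg} tries every $\Delta$.

\begin{algorithm}
\small
\caption{AllBudgets}\label{alg}
\KwIn{A source, a Monge distortion and an integer $g$}
$\mathcal L\gets\{\text{the lossless quantizer } i\mapsto x_i\}$

\For{$\Delta\in\cD$}{
 Set $\theta\gets\Delta/g$ and build the grid of $\Delta$

 $(\tau,k,C)\gets(\theta,\,g+2,\,[n])$

 Run the dynamic program and add its outputs to $\mathcal L$
}
\Return $\mathcal L$
\end{algorithm}

\begin{lemma}\label{lem:grid}
Let $P$ be a quantizer whose entropy is smaller than that of the lossless quantizer. There are $\Delta\in\cD$ with $\Delta\le2D(P)$ and an assignment $\sigma_0$ to its grid such that
\[
H(\sigma_0)\le H(P),\qquad D(\sigma_0)\le\min\{D(P),\Delta\}+2\theta .
\]
\end{lemma}
\begin{proof}
Let $\kappa$ be the largest $\Delta_{ii'}$ with $i,i'$ in a common cell of $P$. Every quantizer that is constant on the cells of $P$ has distortion at least $\kappa$ and entropy at most $H(P)$. Within a cell, the intervals $\{y:p_id(x_i,y)\le\kappa\}$ intersect pairwise, and hence have a common point. So one of these quantizers, $P_0$, satisfies $\kappa\le D(P_0)\le\min\{n\kappa,D(P)\}$. It is not lossless, so $\kappa>0$. Choose $\Delta\in\cD$ with $D(P_0)\le\Delta\le2D(P_0)$.

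Let $s_i=\lceil np_id(x_i,P_0(i))/\theta\rceil\le ng$. Send each cell $A$ of $P_0$ to $y=\max_{i\in A}y_{i,s_i}$. For $i\in A$ we have $l_i(s_i+1)\le y\le P_0(i)$. Hence the cost of $i$ becomes at most $(s_i+1)\theta/n$, an increase of at most $2\theta/n$.
\end{proof}

\begin{theorem}\label{th:ptas}
For every source and every Monge distortion, Algorithm \ref{alg} with $g=\lceil10/\eps\rceil$ computes an $\eps$-complete list in $n^{O(1/\eps)}$ real operations.
\end{theorem}
\begin{proof}
The lossless quantizer serves every $P$ to which Lemma \ref{lem:grid} does not apply. For any other $P$, the assignment $\sigma_0$ has distortion at most $(g+2)\theta$, so it is admissible. By Theorem \ref{th:dp}, some output has entropy at most $H(P)$ and distortion at most $D(P)+5\theta\le(1+10/g)D(P)$. The operation count follows from (\ref{eq:time}) and $K\le n$.
\end{proof}

For squared error we can make $K$ much smaller. Divide the symbols into \textit{classes} according to the ranges
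\[
\pi/(1+1/g)<p_i\le\pi,
\]
where $\pi=(1+1/g)^{-h}$ and $h=0,1,\dots$. Scan each class from left to right and cut it into \textit{groups}. A new group starts at $i$ whenever $\pi(x_i-x_{i_0})^2>\theta/g^2$, where $i_0$ is the first symbol of the current group. Let $C^*$ contain the $g+2$ most probable symbols of each group, or the whole group if it is smaller.

\begin{lemma}\label{lem:sparse}
Under squared error, let $D(\sigma_0)\le(g+2)\theta$. There is an assignment $\sigma$ with $H(\sigma)\le H(\sigma_0)$ and $D(\sigma)\le D(\sigma_0)+21\theta$ in which every symbol outside $C^*$ has cost at most $4\theta$.
\end{lemma}
\begin{proof}
Let $\gamma_i$ be the cost of $i$ under $\sigma_0$, and let $q_j$ be the cell probabilities of $\sigma_0$. At most $g+2$ symbols have $\gamma_i>\theta$. We can therefore pair each $i\notin C^*$ with $\gamma_i>\theta$ with a distinct $i'\in C^*$ of the same group with $\gamma_{i'}\le\theta$. Then $p_i\le p_{i'}\le(1+1/g)p_i$.

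For each pair, let $\alpha=\sigma_0(i)$ and $\beta=\sigma_0(i')$. Move $i$ to $\beta$ and, if $q_\alpha>q_\beta$, also move $i'$ to $\alpha$. The change in $F(\cdot,q)$ is $(p_{i'}-p_i)\ln(q_\beta/q_\alpha)\le0$ if both symbols move, and $p_i\ln(q_\alpha/q_\beta)\le0$ otherwise. The resulting $\sigma$ thus satisfies
\[
H(\sigma)\le F(\sigma,q)\le F(\sigma_0,q)=H(\sigma_0).
\]

Since $\sqrt\pi\,|x_i-x_{i'}|\le\sqrt\theta/g$, the new cost of $i$ is at most $(\sqrt{\gamma_{i'}}+\sqrt\theta/g)^2\le4\theta$. The new cost of $i'$ is at most $(\sqrt{(1+1/g)\gamma_i}+\sqrt\theta/g)^2$. This also holds when $i'$ stays, because $\gamma_{i'}<\gamma_i$. From $(u+v)^2\le(1+1/g)u^2+(1+g)v^2$ we get
\[
\Big(\sqrt{(1+1/g)\gamma}+\frac{\sqrt\theta}g\Big)^2\le\gamma+\frac{3\gamma}g+\frac{2\theta}g .
\]
At most $6g$ symbols are paired, and their old costs sum to at most $3g\theta$. The total increase is at most $9\theta+12\theta$.
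\end{proof}

\begin{theorem}\label{th:eptas}
Under squared error, an $\eps$-complete list can be computed in
\[
n^{O(1)}\Big(\frac1\eps\log_2\frac2{\min_ip_i}\Big)^{O(1/\eps)}
\]
real operations. For a histogram of $N$ samples, it can be computed with bit complexity $(1/\eps)^{O(1/\eps)}$ times a fixed polynomial in $N$ and the input length.
\end{theorem}
\begin{proof}
Take $g=\lceil70/\eps\rceil$, and in Line 4 of Algorithm \ref{alg} use $(\tau,k,C)=(4\theta,\,g+6,\,C^*)$. Given $P$ as in Lemma \ref{lem:grid}, apply that lemma and then Lemma \ref{lem:sparse}. The resulting $\sigma$ is admissible, since $D(\sigma)\le(g+23)\theta\le k\tau$. By Theorem \ref{th:dp}, some output has entropy at most $H(P)$ and distortion at most
\[
D(P)+(2+21+12)\theta\le(1+70/g)D(P).
\]

Let $L=\log_2(2/\min_ip_i)$. There are $O(gL)$ nonempty classes. A symbol of $C_j$ in the class of $\pi$ has $|x_i-y_j|\le\sqrt{8k\theta/\pi}$, while the groups of this class start more than $\sqrt{\theta/\pi}/g$ apart. So $C_j$ meets $O(g^{3/2})$ groups per class, and $K=O(g^{7/2}L)$. The first bound follows from (\ref{eq:time}).

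For a histogram, $L\le\log_2(2N)$. Since $(\ln2N)^h\le2N\,h!$ for every integer $h\ge0$, the number of operations is at most $g^{O(g)}n^{O(1)}N$. The grid points can be chosen rational, of polynomial length. All computations are then exact, except for the logarithms of the labels. Compute these to within $N^{-N-1}/3$. The proof of Theorem \ref{th:dp} now gives $H(\rho)<H(\sigma)+N^{-N-1}$.

A quantizer with cell counts $N_j$ has entropy $\ln N-\frac1N\ln\prod_jN_j^{N_j}$, and the product is an integer not exceeding $N^N$. Distinct entropies therefore differ by at least $N^{-N-1}$. Hence $H(\rho)\le H(\sigma)$ still holds.
\end{proof}

\begin{remark}
For a histogram and a budget of $u/v$ bits, the test $H(Q)\le R$ is the integer comparison $N^{Nv}\le2^{Nu}\prod_jN_j^{vN_j}$. Selecting from the list thus takes time polynomial in $N$, $u$ and $v$ per member. Also, none of our lemmas enlarges the number of points in use. By counting the points introduced in (\ref{eq:DP}), both schemes can enforce a bound on the number of cells as well.
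\end{remark}

\section{Strong NP-Hardness}\label{sec:hard}
We pass through an auxiliary problem, \textsc{Loading}. Its input consists of items with positive integer weights $w_i$, bins with distinct positive integer values $v_b$, and positive integers $\Lambda,T,B$. A \textit{placement} puts each item in a bin. If $z_b$ is the total weight in bin $b$, let
\[
\Gamma=\sum_bv_bz_b,\qquad\Phi=2\Lambda\Gamma+\sum_bz_b^2 .
\]
The question is whether some placement has $\Gamma\le T$ and $\Phi\ge B$. Any item may enter any bin, but we can make one digit of the product $w_iv_b$ record whether an element belongs to a set.

\begin{lemma}\label{lem:loading}
\textsc{Loading} is NP-hard when all its numbers are written in unary.
\end{lemma}
\begin{proof}
Given triples $S_1,\dots,S_s\subseteq[r]$, with $r\ge3$ and each element in at most three triples, it is NP-complete to decide whether some of them partition $[r]$ \cite[Problem SP2]{GJ}. Note that $s\le r$. Put $S_0=\emptyset$ and
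\[
\chi_i(z)=\prod_{j:\,i\in S_j}(z-j)^2=\sum_{t=0}^6\alpha_{it}z^t .
\]
Then $\sum_t|\alpha_{it}|\le(2r)^6$. For $0\le j\le s$, the integer $\chi_i(j)$ lies in $[0,r^6]$ and vanishes exactly when $i\in S_j$.

Let $M=(2r)^{20}$. Create a \textit{filler} item of weight $1$ and, for each element $i$, an item of weight
\[
w_i=M^9+\sum_{t=0}^6\alpha_{it}M^{t+2}.
\]
For $1\le j\le s$, create a bin of \textit{type} $j$ with value $\sum_{t=0}^6j^tM^{6-t}$. These values are distinct and lie in $(M^6,2M^6]$. Create also bins of type $0$ with values $M^6+hM^9$, for $h=0,\dots,M^7$. Put $\beta=(2r)^{13}M^7$ and
\begin{gather*}
\Lambda=4r^2M^9,\qquad T=M^{16}+\beta,\\
B=2\Lambda M^{16}+(3r-1)M^{18}.
\end{gather*}
All the numbers, and the number of bins, are polynomial in $r$.

If bin $b$ has type $j$, expanding the product shows that $w_iv_b$ is congruent modulo $M^9$ to $\chi_i(j)M^8$ plus a term of absolute value at most $7r^6(2r)^6M^7$. The contribution of the filler has residue at most $2M^6$. Hence every placement satisfies
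\begin{equation}\label{eq:digit}
\Gamma=h'M^9+\Pi M^8+e,\qquad|e|\le\beta,
\end{equation}
for some integer $h'$. Here $\Pi=\sum_i\chi_i(j_i)\le r^7$, and $j_i$ is the type of the bin containing element $i$.

Let $n_b$ be the number of elements in bin $b$, not counting the filler. The total weight is at most $2rM^9$, and $\sum_b|z_b-n_bM^9|\le(2r)^7M^8$. It follows that
\begin{equation}\label{eq:errors}
\Big|\sum_bz_b^2-M^{18}\sum_bn_b^2\Big|\le\frac{M^{18}}4 .
\end{equation}
We also have $2\Lambda\beta\le M^{18}/4$.

Suppose that an exact cover exists. Place the elements according to it, so that $\Pi=0$ and $\sum_bn_b^2=3r$. With the filler in the bin of value $M^6$ we have $0<\Gamma\le4rM^{15}$, so $0\le h'\le M^7$ in (\ref{eq:digit}). Move the filler to the bin of type $0$ with $h=M^7-h'$. Then $|\Gamma-M^{16}|\le\beta$. Thus $\Gamma\le T$, and $\Phi\ge B$ by (\ref{eq:errors}).

Conversely, suppose that $\Gamma\le T$ and $\Phi\ge B$. If $\Pi\ge1$, then (\ref{eq:digit}) and $M^8>2\beta$ force $h'<M^7$, so $\Gamma\le M^{16}-M^9/2$. This gives
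\[
\Phi\le2\Lambda M^{16}-\Lambda M^9+4r^2M^{18}<B,
\]
a contradiction. So $\Pi=0$, and every element lies in the bin of a triple containing it. If some $n_b$ were $1$ or $2$, we would have
\[
\sum_bn_b^2=3r-\sum_bn_b(3-n_b)\le3r-2,
\]
and (\ref{eq:errors}) would give $\Phi<B$. The triples that are used therefore form an exact cover.
\end{proof}

\begin{theorem}\label{th:hard}
Consider squared error and histograms of $N$ samples with distinct values $x_i\in[-N,N]$, where $N$ is written in unary. Given a rational $D_0$ and a budget $R$ that is a multiple of $N^{-3}$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some quantizer has $H(Q)\le R$ and $D(Q)\le D_0$;
\item every quantizer with $H(Q)\le R+N^{-3}$ has $D(Q)>(1+1/N)D_0$.
\end{enumerate}
This holds with entropy in nats or in bits. In particular, (\ref{eq:problem}) is strongly NP-hard, and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
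\end{theorem}
\begin{proof}
Take a unary instance of \textsc{Loading} with total item weight $\Omega$. Let $Z$ be the largest of $\Omega$, $T$, the number of bins and the numbers $\Lambda v_b$. Put $G=32Z^3$ and $W=4G^2Z$. The $i$-th item becomes a symbol with value $-i$ and count equal to its weight. Bin $b$ becomes a symbol with value $\lceil G\sqrt{v_b}\,\rceil$ and count $W+\Lambda v_b$, which we call an \textit{anchor}. The values are distinct, because $G\ge2\sqrt Z$. The total count $N\ge W$ is polynomial in $Z$ and exceeds all the absolute values.

\textit{Distortion.} If two anchors share a cell, then
\[
ND(Q)\ge W/2\ge G^2(T+1).
\]
A partition with exactly one anchor in each cell is the same as a placement. We claim that its least distortion $D$ satisfies
\begin{equation}\label{eq:dist}
|ND-G^2\Gamma|\le G^2/4 .
\end{equation}
The distance from an item to anchor $b$ lies between $G\sqrt{v_b}$ and $G\sqrt{v_b}+2Z\le2GZ$. Reproducing each cell by its anchor therefore gives a total squared error between $G^2\Gamma$ and $G^2\Gamma+8GZ^3=G^2\Gamma+G^2/4$. Moving to the centroids saves at most $\sum_b(2GZz_b)^2/W\le Z^3\le G^2/4$. This proves (\ref{eq:dist}).

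\textit{Entropy.} Let $\phi(z)=z\ln z$, and let $\Psi$ be the sum of $\phi$ over the cell counts, so that $H(Q)=\ln N-\Psi/N$. Suppose that no two anchors share a cell. Let $z_b$ be the item weight in the cell of anchor $b$, and let $z^*$ be the total weight in cells without an anchor. Put $u_b=\Lambda v_b+z_b\le2Z$. Taylor's formula gives
\[
\phi(W+u_b)=\phi(W)+(1+\ln W)u_b+\frac{u_b^2}{2W}-\frac{\xi_bu_b^3}{6W^2},
\]
with $\xi_b\in[0,1]$. Define the constant
\[
A=\sum_b\big[\phi(W)+(1+\ln W)\Lambda v_b\big]+(1+\ln W)\Omega .
\]
If $z^*\ge1$, the cells without anchors contribute at most $z^*\ln Z$, and so
\[
\Psi\le A-z^*\big(1+\ln(W/Z)\big)+2Z^3/W<A .
\]
If $z^*=0$, put $A'=A+\Lambda^2\sum_bv_b^2/(2W)$. Since $\sum_bu_b^3/(3W)\le1/4$, we obtain
\begin{equation}\label{eq:ent}
A'+\frac{\Phi-1/4}{2W}\le\Psi\le A'+\frac{\Phi}{2W}.
\end{equation}

\textit{The gap.} Put $D_0=G^2(T+1/4)/N$. For a positive instance, (\ref{eq:dist}) and (\ref{eq:ent}) give a quantizer with $D(Q)\le D_0$ and
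\[
\Psi\ge A'+(B-1/4)/(2W).
\]
For a negative instance, suppose that $D(Q)\le(1+1/N)D_0$. Then $ND(Q)<G^2(T+3/4)$, so the anchors are in different cells. Either $z^*\ge1$, or $Q$ gives a placement with $\Gamma\le T$ and hence $\Phi\le B-1$. In both cases
\[
\Psi\le A'+(B-1)/(2W).
\]
The two resulting entropy thresholds differ by $3/(8WN)\ge3/(8N^2)>10N^{-3}$ nats. Evaluating them to within $N^{-3}$, in either unit, yields a suitable $R$ in polynomial time.
\end{proof}

We end with an application to channel quantization. Let $V$ be a random bit and let $Y$ take values in $[n]$, with all joint probabilities positive. The \textit{information loss} of a function $Q$ of $Y$ is $I(V;Y)-I(V;Q(Y))$.

\begin{corollary}\label{cor:channel}
The least information loss subject to $H(Q(Y))\le R$ can be attained within a factor $1+\eps$, without exceeding $R$, in $n^{O(1/\eps)}$ real operations. The problem has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
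\end{corollary}
\begin{proof}
Order the values of $Y$ by $x_i=\Pr\{V=1\mid Y=i\}$, and let $d$ be the binary relative entropy. The information loss of a partition equals its least distortion under $d$, attained at the centroids. So Theorem \ref{th:ptas} applies.

For the hardness, replace each value $x$ in Theorem \ref{th:hard} by $1/2+x/N^2$. On $[1/2-1/N,\,1/2+1/N]$, Taylor's formula gives
\[
2(x-y)^2\le d(x,y)\le\frac{2(x-y)^2}{1-4/N^2}.
\]
A gap of $(1+1/N)(1-4/N^2)\ge1+1/(2N)$ remains.
\end{proof}

\begin{remark}
In Theorem \ref{th:hard}, both $N$ and the inverse of the gap are polynomial in the size of the instance. Hence the Exponential Time Hypothesis rules out a scheme with running time $2^{O(\eps^{-c})}N^{O(1)}$ on these histograms, for some constant $c>0$. In this sense the exponential dependence on a power of $1/\eps$ in Theorem \ref{th:eptas} is necessary.
\end{remark}

\section{Conclusions and Open Problems}
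Scalar quantization under squared error takes polynomial time with a bound on the number of cells, or with a Lagrangian entropy penalty. We have shown that it becomes strongly NP-hard with a hard entropy budget, and that it can still be approximated arbitrarily well without exceeding that budget. The polynomials in our running times have high degree, and a practical algorithm with the same guarantee remains to be found. We do not know whether $f(\eps)n^{O(1)}$ real operations suffice, for some function $f$, when the probabilities are arbitrary reals. Another question is whether a scheme that respects the budget exactly exists for vector quantization in a fixed dimension.

\begin{thebibliography}{99}
\bibitem{BV} R. Bruno and U. Vaccaro, ``Constrained maximum entropy contiguous aggregations,'' arXiv:2608.25533, 2026.
\bibitem{ECK} M. R. Ebrahimi, J. Chen, and A. Khisti, ``Minimum entropy coupling with bottleneck,'' in \textit{Proc. NeurIPS}, 2024.
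\bibitem{ME} D. Muresan and M. Effros, ``Quantization as histogram segmentation: Optimal scalar quantizer design in network systems,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 1, 2008.
\bibitem{Wu} X. Wu, ``Optimal quantization by matrix searching,'' \textit{J. Algorithms}, vol. 12, no. 4, 1991.
\bibitem{CLG} P. A. Chou, T. Lookabaugh, and R. M. Gray, ``Entropy-constrained vector quantization,'' \textit{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 37, no. 1, 1989.
\bibitem{GL} A. Gy\"orgy and T. Linder, ``On the structure of optimal entropy-constrained scalar quantizers,'' \textit{IEEE Trans. Inf. Theory}, vol. 48, no. 2, 2002.
\bibitem{NN} T. Nguyen and T. Nguyen, ``Entropy-constrained maximizing mutual information quantization,'' arXiv:2001.01830, 2020.
\bibitem{SS} D. J. Strouse and D. J. Schwab, ``The deterministic information bottleneck,'' \textit{Neural Computation}, vol. 29, no. 6, 2017.
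\bibitem{BBMV} R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, and S. Vargaftik, ``Entropy-constrained adaptive stochastic quantization,'' arXiv:2608.18147, 2026.
\bibitem{BV2} R. Bruno and U. Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.
\bibitem{RG} R. Ravi and M. X. Goemans, ``The constrained minimum spanning tree problem,'' in \textit{Proc. SWAT}, 1996.
\bibitem{GJQ} D. Gijswijt, V. Jost, and M. Queyranne, ``Clique partitioning of interval graphs with submodular costs on the cliques,'' \textit{RAIRO Oper. Res.}, vol. 41, no. 3, 2007.
\bibitem{MP} D. Marx and M. Pilipczuk, ``Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams,'' in \textit{Proc. ESA}, 2015.
\bibitem{HK} E. Halperin and R. M. Karp, ``The minimum-entropy set cover problem,'' \textit{Theoret. Comput. Sci.}, vol. 348, 2005.
\bibitem{Hassin} R. Hassin, ``Approximation schemes for the restricted shortest path problem,'' \textit{Math. Oper. Res.}, vol. 17, no. 1, 1992.
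\bibitem{HBRTV} A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten, ``One-exact approximate Pareto sets,'' \textit{J. Global Optim.}, vol. 80, 2021.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \textit{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.
\end{thebibliography}

\end{document}
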